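\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\gest}{\widehat{g}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp Bias of Spherical-Design Oracles:\\
Optimal Dependence on Dimension, Size and Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

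\begin{document}
\maketitle

\begin{abstract}
Farzin, Pun, Braun and Shames estimate the gradient of a $C^p$ function on $\R^d$ by finite differences of radius $\mu$ along a spherical design. They bound the bias by $O(d\,\mu^{p-1}M_p)$, where $M_p$ bounds the $p$-th derivative. Coordinate differences are known to give the factor $\sqrt d$ in place of $d$. We determine the true factor, up to constants that depend only on $p$ and the stencil. For the best design with at most $N$ directions it is $1+\sqrt d\,/\log^{(p-1)/2}(2N/d)$, and a recursive construction attains it. For the worst design of strength $t$ it is $1+\sqrt d\,\min\{1,d/t\}^p$. Both laws hold for all values of the parameters. In particular, a deterministic design oracle can have dimension-free bias, and the least number of directions for which this is possible is $\exp(\Theta(d^{1/(p-1)}))$. The new factors carry over to the input-to-state stability estimate for zeroth-order gradient descent. For $p\ge3$ they give the exact order of its limiting error on strongly convex functions.
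\end{abstract}

\section{Introduction}\label{sec:intro}
We are concerned with the unconstrained problem
\[
  \min_{x\in\R^d} f(x),\qquad f\in C^p(\R^d),\quad p\ge2,
\]
in the zeroth-order (ZO) setting, where an algorithm sees values of $f$ and nothing else. A standard approach runs gradient descent (GD) with a finite-difference estimate $\gest$ of $\nabla f$. At a fixed difference radius $\mu$, the bias of $\gest$ decides how close the iterates come to a minimiser. The radius cannot be reduced freely, because evaluation errors are amplified by $1/\mu$. The size of the bias at a given radius is therefore a basic measure of the quality of an estimator.

Farzin, Pun, Braun and Shames \cite{farzin} proposed taking the difference directions from a spherical $t$-design, which gives a deterministic oracle. Their theorem on the higher-order oracle states that every design of strength $t\ge2$ satisfies
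\begin{equation}\label{eq:old}
  \norm{\gest(x)-\nabla f(x)}\le d\cdot\frac{A_p}{p!}\,\mu^{p-1}M_p ,
\end{equation}
where $A_p$ depends on the stencil and $M_p$ bounds $\nabla^pf$. Their convergence theorem turns \eqref{eq:old} into the radius of the neighbourhood that ZO gradient descent reaches. The bound \eqref{eq:old} is the same for a simplex as for a design that almost fills the sphere. In this paper we find the correct order of the factor $d$ in \eqref{eq:old}, both as a function of the number of directions and as a function of the strength.

\subsection{Related work}

\paragraph{Deterministic gradient estimation.}
Forward and central differences along the coordinate axes have bias $O(\sqrt d\,\mu M_2)$ and $O(\sqrt d\,\mu^2M_3)$ \cite{bccs}. Higher-order coordinate stencils are treated in the recent review \cite[Sec.~3.4.3]{bcs}. These are design oracles for the cross-polytope, so the benchmark for us is the factor $\sqrt d$. Its extension to every $2$-design is elementary (Lemma~\ref{lem:basic}), and our results concern what is possible below it. For central differences on a $4$-design, \cite{farzin} shows that the leading term of the bias as $\mu\to0$ is dimension-free. That statement needs two more derivatives and has a remainder of order $d\mu^4M_5$.

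\paragraph{Randomised gradient estimation.}
The mean of the estimator with a uniformly random direction is the gradient of a smoothed function \cite{flaxman}. With a suitable kernel, its bias is $O(\mu^{p-1}M_p)$ with no dimensional factor \cite[Lemma~6]{akhavan}. Random orthonormal frames reduce the variance \cite{fengwang}, and Loginov et al.\ \cite[Prop.~1]{loginov} bound their bias and variance in this dimension-free form. These guarantees hold on average for a fixed function and point. The guarantees below hold for all functions and points at once.

\paragraph{Spherical designs and cubature.}
Spherical designs go back to \cite{dgs} and exist for all $d$ and $t$ \cite{sz}. In a fixed dimension, their integration error for functions of smoothness $p$ decays like $t^{-p}$. See \cite{bh,bssw} for Sobolev classes and \cite{an} for Lipschitz functions on $\Sph^2$. Those results do not track the dimension. The scale $d/t$ for polynomial approximation of Lipschitz functions on the sphere is due to Newman and Shapiro \cite{ns}, and we use their kernel method.

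\subsection{Contributions}
Let $\kappa(\U)$ be the best constant that can replace $dA_p/p!$ in \eqref{eq:old} for the design $\U$. We make three contributions. First, we prove for every $N\ge d+1$ that
\[
  \inf_{\U\ \text{a $2$-design},\ \abs{\U}\le N}\kappa(\U)\;\asymp\;1+\frac{\sqrt d}{\log^{(p-1)/2}(2N/d)}
\]
(Theorem~\ref{thm:size}). The upper bound comes from a new family of designs. It is $o(\sqrt d)$ as soon as $N/d\to\infty$, and the gain increases with the smoothness $p$. Second, we prove for every $t\ge2$ that
\[
  \sup_{\U\ \text{a $t$-design}}\kappa(\U)\;\asymp\;1+\sqrt d\,\min\{1,d/t\}^p
\]
(Theorem~\ref{thm:strength}). This is the optimal form of \eqref{eq:old} when only the strength of the design is known. Third, we transfer both laws to the convergence of ZO gradient descent and show that the resulting radii are attained (Theorem~\ref{thm:conv}).

Section~\ref{sec:prelim} defines the oracle and collects the tools. Section~\ref{sec:oracle} proves the two laws, and Section~\ref{sec:conv} treats convergence. Section~\ref{sec:compare} compares design oracles with randomised ones, and Section~\ref{sec:end} concludes. An approximation lemma is proved in Appendix~\ref{app:jackson}.

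\subsection*{Notation}
The integers $d$ and $p$ are at least $2$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a multilinear form, and $\norm{\cdot}_F$ for the Euclidean norm of the array of entries of a tensor. We put $\abs{f}_j=\sup_x\norm{\nabla^jf(x)}$. The closed ball of radius $r$ about $x$ is $B_r(x)$, and $B=B_1(0)$. In any dimension, $\sigma$ is the uniform probability measure on the unit sphere. Integration against $\sigma$ is denoted by $\E_\sigma$, and the average over a finite set $\V$ by $\E_\V$. The positive constants $c,C,C_0,C_1$ depend only on $p$ and on the stencil introduced below, and $c,C$ may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$. The classes $\mathcal K$ and $\mathcal{KL}$ of comparison functions have their usual meaning \cite{jiang}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The design oracle}
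A finite set $\U\subset\Sph^{d-1}$ is a \emph{$t$-design}, or a design of \emph{strength} $t$, if $\E_\U P=\E_\sigma P$ for all polynomials $P$ of degree at most $t$. For $t=2$ this says that $\E_\U u=0$ and $\E_\U uu^\top=I/d$. The regular simplex is a $2$-design with $d+1$ points. A $2$-design that is \emph{antipodal}, meaning $\U=-\U$, is also a $3$-design.

Fix a \emph{stencil}, that is, distinct nonzero real nodes $\rho_1,\dots,\rho_R$ and nonzero weights $c_1,\dots,c_R$ with
\begin{equation}\label{eq:order}
  \sum_r c_r\rho_r=1,\qquad \sum_r c_r\rho_r^{\,j}=0\quad(0\le j\le p-1,\ j\ne1).
\end{equation}
All the symmetric stencils of \cite{farzin} satisfy \eqref{eq:order}. The central difference does so for $p=2$ and $p=3$. Put $A_j=\sum_r\abs{c_r}\abs{\rho_r}^j$, and let $\rho_{\min}$ and $\rho_{\max}$ be the extreme values of $\abs{\rho_r}$. The oracle of \cite{farzin} is
\begin{equation}\label{eq:oracle}
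  \gest(x)=\frac d\mu\,\E_\U\Bigl[\sum_{r=1}^R c_r\,f(x+\mu\rho_ru)\,u\Bigr].
\end{equation}

\begin{definition}
The \emph{bias constant} $\kappa(\U)$ is the least number such that
\[
  \norm{\gest(x)-\nabla f(x)}\le\kappa(\U)\,\mu^{p-1}\max_{B_{\mu\rho_{\max}}(x)}\norm{\nabla^pf}
\]
for all $f\in C^p(\R^d)$, $x\in\R^d$ and $\mu>0$. A \emph{witness of size $\theta$} for $\U$ is a function $h\in C^p(\R^d)$ with $\abs h_2<\infty$ and $\abs h_p\le1$ on which the oracle, at $x=0$ and $\mu=1$, has error at least $\theta$.
\end{definition}

A witness of size $\theta$ shows that $\kappa(\U)\ge\theta$. We prove every lower bound by giving a witness, so the lower bounds remain true when $\nabla^pf$ is required to be bounded globally.

\subsection{Tools}
The divergence theorem gives, for $F\in C^1(\R^n)$,
\begin{equation}\label{eq:div}
  n\,\norm{\E_\sigma[F(u)u]}=\norm{\E_{y\sim\mathrm{Unif}(B)}\nabla F(y)}\le\max_B\norm{\nabla F}.
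\end{equation}
We fix a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and set $\phi(y)=\chi(\norm y^2)$. By the chain rule, $\abs\phi_j\le C$ for $j\le p$ in every dimension. We also use the following published results.

\begin{proposition}\label{prop:gauss}
Let $W\sim\mathcal N(0,I_d)$.
\begin{enumerate}[label=(\roman*)]
\item \textup{(\v Sid\'ak \cite{sidak})} For any vectors $u_1,\dots,u_N$ and any $s>0$,
\[
\Pr\bigl[\max_i\abs{\inner W{u_i}}\le s\bigr]\ge\prod_i\Pr\bigl[\abs{\inner W{u_i}}\le s\bigr].
\]
\item \textup{(Talagrand \cite{talagrand})} For every closed set $K$ with $\Pr[W\in K]>0$,
\[
\E\dist(W,K)^2\le2\log(1/\Pr[W\in K]).
\]
\end{enumerate}
\end{proposition}
Part (ii) is the Gaussian transportation inequality applied to the law of $W$ conditioned on $K$.

\begin{proposition}[Seymour and Zaslavsky \cite{sz}]\label{prop:sz}
Let $\nu$ be a Borel probability measure with full support on a compact path-connected space $\Omega$, and let $\Phi:\Omega\to\R^m$ be continuous. Then there is a finite set $\U\subset\Omega$ with $\E_\U\Phi=\int\Phi\,\mathrm d\nu$.
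\end{proposition}

\section{Bias of the Spherical Design Oracle}\label{sec:oracle}

\subsection{Reduction to Taylor remainders}
Let $\Hc_n$ be the set of $h\in C^p(\R^n)$ such that $\nabla^jh(0)=0$ for $0\le j<p$ and $\norm{\nabla^ph}\le1$ on $B$. By Taylor's theorem, each such $h$ satisfies
\begin{equation}\label{eq:lower-der}
  \norm{\nabla^jh}\le\frac1{(p-j)!}\le1\quad\text{on }B,\qquad 0\le j\le p.
\end{equation}
For a finite set $\V\subset\Sph^{n-1}$, define the rotation-invariant quantity
\[
  \Err(\V)=\sup_{h\in\Hc_n}\sqrt n\,\norm{\E_\V[h(v)v]}.
\]

\begin{lemma}\label{lem:basic}
Let $\U\subset\Sph^{d-1}$ be a $2$-design.
\begin{enumerate}[label=(\roman*)]
\item Every function $F$ satisfies $\sqrt d\,\norm{\E_\U[F(u)u]}\le(\E_\U F^2)^{1/2}$. The same holds with $\sigma$ in place of $\U$ when $F\in L^2(\sigma)$.
\item $\kappa(\U)\le A_p\sqrt d\,\Err(\U)\le\sqrt d\,A_p/p!$.
\item $\U$ has a witness of size $c$.
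\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} For a unit vector $a$ we have $\E\inner au^2=1/d$ under either measure. Apply the Cauchy--Schwarz inequality to $\E[F(u)\inner au]$.

\emph{(ii)} Let $T$ be the Taylor polynomial of $f$ at $x$ of degree $p-1$. By \eqref{eq:order}, $\sum_rc_rT(x+\mu\rho_ru)=\mu\inner{\nabla f(x)}u$. Since $d\,\E_\U uu^\top=I$, it follows that
\[
  \gest(x)-\nabla f(x)=\frac d\mu\,\E_\U[F(u)u],\qquad F(y)=\sum_rc_r\,(f-T)(x+\mu\rho_ry).
\]
If $M>0$ bounds $\norm{\nabla^pf}$ on $B_{\mu\rho_{\max}}(x)$, then $F/(A_p\mu^pM)\in\Hc_d$. This gives the first inequality. The second follows from (i) and \eqref{eq:lower-der}.

\emph{(iii)} The function $y\mapsto\inner y{e_1}\phi(y/\rho_{\min})$ vanishes at every point $\rho_ru$ with $\norm u=1$. Its gradient at $0$ is $e_1$, and its derivatives of order at most $p$ are bounded by $C$.
\end{proof}

\subsection{The best design of a given size}\label{sec:size}
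We build designs by two operations. The first raises the dimension without increasing $\Err$.

\begin{lemma}[Spreading]\label{lem:spread}
Let $2\le n\le n'$ and let $\V\subset\Sph^{n-1}$ be an antipodal $2$-design. There is an antipodal $2$-design $\V'\subset\Sph^{n'-1}$ with $\abs{\V'}\le n'\abs\V$ and $\Err(\V')\le\Err(\V)$.
\end{lemma}

\begin{proof}
We may assume $n<n'$. After a generic rotation, no point of $\V$ has a zero coordinate. For $1\le s\le n'$, let $\iota_s:\R^n\to\R^{n'}$ be the isometric embedding onto the coordinates $s+1,\dots,s+n$, taken modulo $n'$. Points of different sets $\iota_s\V$ have different supports, so these sets are disjoint. Let $\V'$ be their union. Since $\sum_s\iota_s\iota_s^\top=nI$, it is an antipodal $2$-design.

If $h\in\Hc_{n'}$, then $h\circ\iota_s\in\Hc_n$. Hence, for every unit vector $a\in\R^{n'}$,
\[
  \inner a{\E_{\V'}[h(u)u]}
  =\frac1{n'}\sum_s\inner{\iota_s^\top a}{\E_\V[h(\iota_sv)v]}
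  \le\frac{\Err(\V)}{\sqrt n}\Bigl(\frac1{n'}\sum_s\norm{\iota_s^\top a}^2\Bigr)^{1/2}
  =\frac{\Err(\V)}{\sqrt{n'}}.\qedhere
\]
\end{proof}

The second operation takes a product of two copies of a design. Each factor is scaled by $2^{-1/2}$, so its Taylor remainder is scaled by $2^{-p/2}$. This homogeneity is familiar from Zolotarev's ideal metrics \cite{zolotarev}. Here the errors of the two factors are orthogonal, so combining them costs only a factor $\sqrt2$.

\begin{lemma}[Doubling]\label{lem:double}
Let $n\ge2$ and let $\V\subset\Sph^{n-1}$ be an antipodal $2$-design. There is an antipodal $2$-design $\V'\subset\Sph^{2n-1}$ with
\[
  \abs{\V'}=\bigl(p\,n^{p+1}\abs\V\bigr)^2,\qquad
  \Err(\V')\le2^{-(p-1)/2}\,\Err(\V)+\frac9{\sqrt n}.
\]
\end{lemma}

\begin{proof}
We first bring the moments of order at most $p$ close to those of $\sigma$. Let $\ell=pn^{p+1}$ and let $O_1,\dots,O_\ell$ be independent Haar orthogonal matrices. Almost surely the sets $O_i\V$ are disjoint. Their union $\W$ is then an antipodal $2$-design, and $\Err(\W)\le\Err(\V)$ by the triangle inequality. The tensor $\E_\W v^{\otimes j}$ is an average of $\ell$ independent tensors, each with mean $\E_\sigma v^{\otimes j}$ and with $\norm\cdot_F\le1$. So $D_j=\E_\W v^{\otimes j}-\E_\sigma v^{\otimes j}$ satisfies $\E\norm{D_j}_F^2\le1/\ell$. We fix an outcome with disjoint sets and
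\begin{equation}\label{eq:moments}
  \sum_{j=1}^p\norm{D_j}_F^2\le n^{-(p+1)}.
\end{equation}
Now put $\V'=\{(v,v')/\sqrt2:v,v'\in\W\}$. This set is antipodal and has the stated size. It is a $2$-design because $\E_\W v=0$ and $\E_\W vv^\top=I/n$.

Let $h\in\Hc_{2n}$. Fix $v'\in\W$ and set $G(v)=h((v,v')/\sqrt2)$. When $\norm v\le1$, the argument of $h$ lies in the unit ball, so $\norm{\nabla^jG(v)}\le2^{-j/2}$ for $j\le p$ by \eqref{eq:lower-der}. Let $T$ be the Taylor polynomial of $G$ at $0$ of degree $p-1$. Then $2^{p/2}(G-T)\in\Hc_n$, and therefore
\begin{equation}\label{eq:rem}
  \sqrt n\,\norm{\E_\W[(G-T)(v)\,v]}\le2^{-p/2}\Err(\V).
\end{equation}
On $B$ we have $\norm{\nabla T}\le\sum_{j\ge1}1/(j-1)!\le3$, so \eqref{eq:div} gives $\norm{\E_\sigma[T(v)v]}\le3/n$. The entries of $\nabla^jG(0)$ are at most $1$ in absolute value, so $\norm{\nabla^jG(0)}_F\le n^{j/2}$. By \eqref{eq:moments}, every unit vector $a$ satisfies
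\[
  \inner a{\E_\W[T(v)v]-\E_\sigma[T(v)v]}
  =\sum_{j=0}^{p-1}\frac1{j!}\inner{\nabla^jG(0)\otimes a}{D_{j+1}}
  \le3\,n^{\frac{p-1}2}n^{-\frac{p+1}2}=\frac3n .
\]
Together with \eqref{eq:rem}, these estimates give
\[
  \sqrt n\,\norm{\E_\W[G(v)v]}\le2^{-p/2}\Err(\V)+\frac6{\sqrt n}.
\]
The first $n$ coordinates of $\sqrt{2n}\,\E_{\V'}[h(u)u]$ form the average over $v'$ of $\sqrt n\,\E_\W[G(v)v]$, so this block obeys the same bound. By symmetry, so does the block of the last $n$ coordinates. The norm of the whole vector is at most $\sqrt2$ times the bound, and $6\sqrt2<9$.
\end{proof}

Doubling needs a large dimension $n$ to be accurate, while correcting the moments adds $O(\log n)$ to $\log\abs\V$. If we let the dimension grow only geometrically along the recursion, these additions are negligible against the doubling of $\log\abs\V$. This is why no iterated logarithm appears in the next theorem.

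\begin{theorem}[Size law]\label{thm:size}
Let $N\ge d+1$ and put
\[
  \Lambda(d,N)=1+\frac{\sqrt d}{\log^{(p-1)/2}(2N/d)}.
\]
\begin{enumerate}[label=(\roman*)]
\item There is a $2$-design $\U\subset\Sph^{d-1}$ with $\abs\U\le N$ and $\kappa(\U)\le C\Lambda(d,N)$. If $N\ge2d$, it can be taken to be a $3$-design.
\item Every $2$-design with at most $N$ points has a witness of size $c\Lambda(d,N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} We claim that there is $C_0\ge1$ with the following property. For every $k=2^J\le d/2$ with integer $J\ge0$, some antipodal $2$-design $\U\subset\Sph^{d-1}$ satisfies
\begin{equation}\label{eq:claim}
  \abs\U\le d\exp(C_0k),\qquad \Err(\U)\le C\bigl(k^{-(p-1)/2}+d^{-1/2}\bigr).
\end{equation}

Suppose first that $p\ge3$, so that $\lambda=2^{-(p-1)/2}\le1/2$. Let $a=\lfloor\log_2d\rfloor\ge J+1$ and
\[
  n_j=\min\{2^{pj+1},\,2^{a-J+j}\},\qquad 0\le j\le J.
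\]
Then $n_0=2$, $n_{j+1}\ge2n_j$ and $n_J\le d$. Start with $\V_0=\{\pm e_1,\pm e_2\}$, for which $\Err(\V_0)\le1$. Obtain $\V_{j+1}$ from $\V_j$ by Lemma~\ref{lem:double}, followed by Lemma~\ref{lem:spread} with target dimension $n_{j+1}$. We have $n_j^{-1/2}\le\lambda^j2^{-j/2}+2^{(J-j-a)/2}$, and hence
\begin{align*}
  \Err(\V_J)&\le\lambda^J+9\sum_{j=0}^{J-1}\lambda^{J-1-j}n_j^{-1/2}\\
  &\le\lambda^J+9\lambda^{J-1}\sum_{j\ge0}2^{-j/2}+9\cdot2^{-a/2}\sum_{i\ge1}\lambda^{i-1}2^{i/2}
  \le C(\lambda^J+d^{-1/2}).
\end{align*}
The last series converges because $\lambda\le1/2$. Since $\log n_j\le C(j+1)$, the sizes satisfy
\[
  \log\abs{\V_{j+1}}\le2\log\abs{\V_j}+C(j+1).
\]
Dividing by $2^{j+1}$ and summing over $j$ gives $\log\abs{\V_J}\le C_02^J$. Spreading $\V_J$ to dimension $d$ proves \eqref{eq:claim}.

If $p=2$, take $n=2k$ and the cube $\V=\{\pm n^{-1/2}\}^n$. For $h\in\Hc_n$, the $i$-th coordinate of $n\E_\V[h(v)v]$ is the average over $v$ of the difference quotient of $h$ along the edge through $v$ in direction $e_i$. This edge lies in $B$ and has length $2/\sqrt n$, so the quotient differs from $\partial_ih(v)$ by at most $2/\sqrt n$. Thus $n\norm{\E_\V[h(v)v]}\le\norm{\E_\V\nabla h}+2\le3$. So $\Err(\V)\le3/\sqrt n$, and spreading again gives \eqref{eq:claim}.

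Now let $N$ be given. If $\log(N/d)<C_0$, apply Lemma~\ref{lem:basic}(ii) to the simplex, or to the cross-polytope when $N\ge2d$. Otherwise let $k$ be the largest power of two not exceeding $\min\{\log(N/d)/C_0,\,d/2\}$. Then $k\ge c\log(2N/d)$ or $k\ge d/4$. In both cases \eqref{eq:claim} and Lemma~\ref{lem:basic}(ii) give $\kappa(\U)\le C\Lambda(d,N)$.

\emph{(ii)} By Lemma~\ref{lem:basic}(iii), it suffices to find a witness for the second term of $\Lambda$. We construct a function whose gradient is typically large although its derivative along every design direction is small everywhere. The use of \v Sid\'ak's inequality to reach the scale $\sqrt{\log(2N/d)}$ follows Gluskin \cite{gluskin}, and the projection of a Gaussian vector onto a body of large measure is in the spirit of Rothvoss \cite{rothvoss}. Let
\[
  s=\sqrt{2\log(128N/d)},\qquad K=\{y\in\R^d:\abs{\inner yu}\le s\text{ for all }u\in\U\}.
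\]
Let $X,Z\sim\mathcal N(0,I/2)$ be independent and put $W=X+Z$. Proposition~\ref{prop:gauss}(i) gives
\[
  \Pr[W\in K]\ge(1-2e^{-s^2/2})^N=\Bigl(1-\frac d{64N}\Bigr)^N\ge e^{-d/32}.
\]
By Proposition~\ref{prop:gauss}(ii), $\E\dist(W,K)^2\le d/16$.

The gradient of $\psi(y)=\frac12\norm y^2-\frac12\dist(y,K)^2$ is the Euclidean projection $\Pi$ onto $K$, which is $1$-Lipschitz. Define $\Psi(x)=\E\psi(x+Z)$. This function is smooth, it satisfies $\abs\Psi_2\le1$, and $\nabla\Psi(x)\in K$ for all $x$ because $K$ is convex. If $\varphi$ is the density of $Z$ and $v_1,\dots,v_p$ are unit vectors, then
\[
  \abs{\nabla^p\Psi(x)[v_1,\dots,v_p]}
  \le\norm{\partial_{v_1}\partial_{v_2}\psi}_{L^\infty}\,\norm{\partial_{v_3}\cdots\partial_{v_p}\varphi}_{L^1}\le C_1 .
\]
The constant does not depend on $d$, since after a rotation the derivatives of $\varphi$ involve at most $p-2$ coordinates.

We now compare $\nabla\Psi$ with the oracle $\gest$ applied to $\Psi$, at the random point $X$. Since $\E[X\mid W]=W/2$,
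\[
  \E\inner X{\nabla\Psi(X)}=\tfrac12\E\inner W{\Pi(W)}
  \ge\tfrac12\bigl(d-\E[\norm W\dist(W,K)]\bigr)\ge\frac{3d}8 .
\]
For $u\in\U$ and any fixed $y$, Gaussian integration by parts gives
\[
  \abs{\E[\inner Xu\Psi(X+y)]}=\tfrac12\abs{\E\inner u{\nabla\Psi(X+y)}}\le\frac s2 .
\]
With $\mu=4A_0s$, this yields $\E\inner X{\gest(X)}\le dA_0s/(2\mu)=d/8$. Therefore
\[
  \E\inner X{\nabla\Psi(X)-\gest(X)}\ge d/4 .
\]
As $\E\norm X<\sqrt d$, some point $x$ has $\norm{\nabla\Psi(x)-\gest(x)}\ge\sqrt d/4$. The function $h(y)=\Psi(x+\mu y)/(C_1\mu^p)$ is then a witness of size $\sqrt d/(4C_1\mu^{p-1})$. Finally, $\mu^2\le C\log(2N/d)$.
\end{proof}

\begin{remark}[Other linear rules]\label{rem:linear}
The construction in (ii) does not use the design property. It applies to any rule $\mu^{-1}\sum_{j=1}^Nf(x+\mu y_j)\,a_j$ with $N\ge d$ nodes $y_j\in\R^d$ and nonzero vector weights such that $\sum_j\norm{a_j}\le A_0d$, the total weight of \eqref{eq:oracle}. One defines $K$ by the directions $a_j/\norm{a_j}$. So unequal weights, or nodes off the spheres, cannot improve the term $\sqrt d/\log^{(p-1)/2}(2N/d)$. Some bound on the weights is necessary, since rescaling the nodes and weights imitates a smaller $\mu$.
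\end{remark}

\subsection{The worst design of a given strength}\label{sec:strength}
We now ask what the hypothesis of \cite{farzin}, that $\U$ is a $t$-design, guarantees by itself. The upper bound rests on a Jackson inequality of order $p$ with explicit dependence on the dimension. Its proof is in Appendix~\ref{app:jackson}.

\begin{lemma}\label{lem:jackson}
For every $h\in\Hc_d$ and every integer $t\ge8$, there is a polynomial $P$ of degree less than $t$ such that $\abs{h-P}\le C(d/t)^p$ on $\Sph^{d-1}$.
\end{lemma}

\begin{theorem}[Strength law]\label{thm:strength}
Let $t\ge2$ and put $\Sigma(d,t)=1+\sqrt d\,\min\{1,d/t\}^p$.
\begin{enumerate}[label=(\roman*)]
\item Every $t$-design $\U\subset\Sph^{d-1}$ satisfies $\kappa(\U)\le C\Sigma(d,t)$.
\item Some $t$-design has a witness of size $c\Sigma(d,t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} For $t\le4d$ the claim follows from Lemma~\ref{lem:basic}(ii). For $t>4d$, let $h\in\Hc_d$ and take $P$ from Lemma~\ref{lem:jackson}. The design integrates $P(u)u$ exactly, so
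\[
  \E_\U[hu]=\E_\sigma[hu]+\E_\U[(h-P)u]-\E_\sigma[(h-P)u].
\]
The first term has norm at most $1/d$ by \eqref{eq:div} and \eqref{eq:lower-der}. Each of the others has norm at most $Cd^{-1/2}(d/t)^p$ by Lemma~\ref{lem:basic}(i). Hence $\Err(\U)\le d^{-1/2}+C(d/t)^p$, and Lemma~\ref{lem:basic}(ii) applies.

\emph{(ii)} If $t>d^2$, then $\Sigma(d,t)\le2$, and any $t$-design will do by Lemma~\ref{lem:basic}(iii). If $t<d$, we may use the design constructed for strength $d$. So assume $d\le t\le d^2$. We construct a measure that integrates polynomials of degree $t$ exactly and puts a constant fraction of its mass on well-separated points.

\emph{Step 1: a kernel estimate.} Let $\mathcal P_t$ be the space of polynomials of degree at most $t$ restricted to the sphere. Its dimension is
\[
  D=\binom{t+d-1}{d-1}+\binom{t+d-2}{d-1}\le2\Bigl(\frac{4et}d\Bigr)^{d-1}.
\]
Let $H(u,z)$ be its reproducing kernel in $L^2(\sigma)$. Rotation invariance gives $H(u,u)=D$. Consequently $\abs H\le D$ and $\E_\sigma H(u,\cdot)^2=D$, while $\E_\sigma H(u,\cdot)=1$. Draw $z_1,\dots,z_n$ independently from $\sigma$, where
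\[
  n=\bigl\lceil4D\log\bigl(200(9t)^d\bigr)\bigr\rceil,
\]
and put $\zeta(u)=\frac1n\sum_jH(u,z_j)$. Since $d\le t\le d^2$, we have $n\le(Ct/d)^{d-1}$. For fixed $u$, Bernstein's concentration inequality gives
\[
  \Pr[\abs{\zeta(u)-1}>1]\le2\exp\Bigl(-\frac{3n}{10D}\Bigr).
\]
Take a Euclidean $1/(4t)$-net $Y$ of the sphere with $\abs Y\le(9t)^d$. Every point of the sphere is within geodesic distance $1/(2t)$ of $Y$. On a great circle, $\zeta$ is a trigonometric polynomial of degree at most $t$, so its derivative is bounded by $t\max\abs\zeta$. Thus $\max\abs\zeta\le2\max_Y\abs\zeta$. A union bound over $Y$ shows that $\max\abs\zeta\le4$ with probability at least $0.99$.

\emph{Step 2: separated points.} A cap $\Sph^{d-1}\cap B_r(z)$ has measure at most $r^{d-1}$, because surface area is monotone under inclusion of convex bodies. Let
\[
  \epsilon=\min\bigl\{0.01,\ (\abs{c_1}/(768A_0))^2\bigr\},\qquad \delta=c\,d/t .
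\]
We choose the constant in $\delta$ so small that $\delta<1/2$, that $2n(2\delta)^{d-1}\le\epsilon$, and that $\bigl|\abs{\rho_r/\rho_1}-1\bigr|>\delta$ whenever $\abs{\rho_r}\ne\abs{\rho_1}$. Call an index $j$ \emph{good} if
\[
  \inner{z_j}{e_1}\ge\frac1{2\sqrt d}\qquad\text{and}\qquad\norm{z_j\pm z_i}>2\delta\ \text{ for all }i\ne j\text{ and both signs}.
\]
We have $\E\inner{z_j}{e_1}^2=1/d$ and $\E\inner{z_j}{e_1}^4\le3/d^2$. By symmetry and the Paley--Zygmund inequality, the first condition has probability at least $3/32$. The second fails with probability at most $\epsilon$. So the fraction of good indices, multiplied by the indicator of the event $\max\abs\zeta\le4$, has expectation at least $3/32-0.02>1/16$. Fix an outcome with $\max\abs\zeta\le4$ and at least $n/16$ good indices, and define
\[
  \nu=\frac1{8n}\sum_{j=1}^n\delta_{z_j}+\Bigl(1-\frac\zeta8\Bigr)\sigma ,
\]
where $\delta_z$ is the unit mass at $z$. The density $1-\zeta/8$ lies in $[1/2,3/2]$. For $P\in\mathcal P_t$, the reproducing property gives $\E_\sigma[\zeta P]=\frac1n\sum_jP(z_j)$, so $\int P\,\mathrm d\nu=\E_\sigma P$. In particular, $\nu$ is a probability measure with full support.

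\emph{Step 3: the witness.} Let $\Phi(y)=\sum_{j\text{ good}}\phi((y-z_j)/\delta)$ and $f(y)=\Phi(y/\rho_1)$. The bumps have disjoint supports, so $0\le\Phi\le1$ and $\abs f_p\le C\delta^{-p}$. Also $f$ vanishes near $0$. By the choice of $\delta$, on the sphere we have
\[
  F(u):=\sum_rc_rf(\rho_ru)=c_1\Phi(u)+c'\,\Phi(-u),
\]
where $c'$ is the weight of the node $-\rho_1$, or $0$ if there is no such node. Hence $F(z_j)=c_1$ for good $j$, and $F(z_j)=0$ for all other $j$. Moreover $\abs F\le A_0$, and $F$ is supported on a set of $\sigma$-measure at most $\epsilon$. Applying Lemma~\ref{lem:basic}(i) to the continuous part of $\nu$, we obtain
\[
  \Bigl|\int F(u)\inner u{e_1}\,\mathrm d\nu\Bigr|
  \ge\frac{\abs{c_1}}{256\sqrt d}-\frac{3A_0\sqrt\epsilon}{2\sqrt d}
  \ge\frac{\abs{c_1}}{512\sqrt d}.
\]
Apply Proposition~\ref{prop:sz} to $\nu$ and the vector function formed by a basis of $\mathcal P_t$ together with $F(u)\inner u{e_1}$. The resulting set $\U$ is a $t$-design. Its oracle for $f$ with $\mu=1$ satisfies $\norm{\gest(0)}\ge\abs{c_1}\sqrt d/512$, whereas $\nabla f(0)=0$. So $f/\abs f_p$ is a witness of size $c\sqrt d\,(d/t)^p$. Together with Lemma~\ref{lem:basic}(iii), this proves (ii).
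\end{proof}

\section{Convergence Analysis}\label{sec:conv}
We turn to ZO gradient descent with step size $\eta>0$,
\begin{equation}\label{eq:gd}
  x_{k+1}=x_k-\eta\,\gest(x_k),
\end{equation}
and write $w(x)=x-\eta\nabla f(x)$ for the exact GD map. Part (i) of the next theorem is the input-to-state stability estimate of \cite{farzin} with $\kappa(\U)$ in place of $dA_p/p!$. We follow their view of \eqref{eq:gd} as a perturbation of $w$, and include the standard robustness argument to show that the gain $\gamma$ is independent of the design. Parts (ii) and (iii) identify the order of the radius for strongly convex functions.

\begin{theorem}\label{thm:conv}
Let $\U$ be a $2$-design.
\begin{enumerate}[label=(\roman*)]
\item Let $f\in C^p(\R^d)$, $r>0$ and $\beta\in\mathcal{KL}$. Suppose that $\norm{w^k(x)-z^e}\le\beta(\norm{x-z^e},k)$ for all $x\in B_r(z^e)$ and $k\ge0$. Let $M_p$ bound $\norm{\nabla^pf}$ on the ball of radius $\beta(r,0)+2$ about $z^e$, and put $b=\kappa(\U)\mu^{p-1}M_p$. There are $\bar q>0$ and $\gamma\in\mathcal K$, independent of $\U$ and $\mu$, such that
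\[
  \norm{x_k-z^e}\le\beta(\norm{x_0-z^e},k)+\gamma(\eta b),\qquad k\ge0,
\]
whenever $x_0\in B_r(z^e)$, $\eta b\le\bar q$ and $\mu\rho_{\max}\le1$.
\item Let $f\in C^p(\R^d)$ satisfy $0\prec mI\preceq\nabla^2f\preceq LI$ and $\abs f_p\le M$, and let $x^\star$ be its minimiser. If $\eta\le1/L$, then for all $x_0$, $\mu$ and $k$,
\[
  \norm{x_k-x^\star}\le(1-\eta m)^k\norm{x_0-x^\star}+\kappa(\U)\,\frac{\mu^{p-1}M}m .
\]
\item Let $p\ge3$, let $\U$ have a witness of size $\theta$, and let $m,M>0$ and $\eta\le1/(2m)$. For every sufficiently small $\mu$ there is an $f$ as in \textup{(ii)}, with $L=2m$, such that for every $x_0$,
\[
  \lim_{k\to\infty}\norm{x_k-x^\star}\ge\frac\theta2\cdot\frac{\mu^{p-1}M}m .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} Call $(y_k)$ a $q$-orbit if $y_0\in B_r(z^e)$ and $\norm{y_{k+1}-w(y_k)}\le q$ for all $k$. Let $\omega(q)$ be the supremum of $\norm{y_k-w^k(y_0)}$ over all $k$ and all $q$-orbits. Given $\epsilon\in(0,r]$, choose an integer $T\ge1$ with $\beta(r,T)\le\epsilon/2$. The map $w$ is uniformly continuous on compact sets, so for small $q$ every $q$-orbit stays within $\epsilon/2$ of the exact orbit for $2T$ steps. Then $\norm{y_k-z^e}\le\epsilon$ for $T\le k\le2T$. In particular $y_T\in B_r(z^e)$, and restarting at $T,2T,\dots$ extends this bound to all $k\ge T$. So $\omega(q)\le3\epsilon/2$.

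Thus the nondecreasing function $\omega$ tends to $0$ at $0$. Choose $\bar q$ with $\omega(\bar q)\le1$, and choose $\gamma\in\mathcal K$ with $\gamma\ge\omega$ on $[0,\bar q]$. If $x_0,\dots,x_k$ begin an $\eta b$-orbit, then $\norm{x_k-z^e}\le\beta(r,0)+1$, so the bias at $x_k$ is at most $b$. By induction, $(x_k)$ is an $\eta b$-orbit, and the estimate follows.

\emph{(ii)} The map $w$ is $(1-\eta m)$-Lipschitz and fixes $x^\star$. Each step of \eqref{eq:gd} adds an error of norm at most $\eta\kappa(\U)\mu^{p-1}M$. Sum the geometric series.

\emph{(iii)} Let $h$ be the witness and put $h_\mu(x)=M\mu^ph(x/\mu)$. Let $G$ be the oracle of radius $\mu$ applied to $h_\mu$. Since $\sum_rc_r=0$, differentiating \eqref{eq:oracle} shows that $G$ has Lipschitz constant at most $dA_1\abs{h_\mu}_2=dA_1M\mu^{p-2}\abs h_2$. For small $\mu$, both this constant and $\abs{h_\mu}_2$ are at most $m/2$. Define
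\[
  f(x)=\tfrac{3m}4\norm x^2-\inner{G(0)}x+h_\mu(x).
\]
Then $mI\preceq\nabla^2f\preceq2mI$ and $\abs f_p\le M$. The oracle is exact on quadratics because $p\ge3$, so $\gest(x)=\frac{3m}2x+G(x)-G(0)$. It follows that $\norm{x_{k+1}}\le(1-\eta m)\norm{x_k}$, and $x_k\to0$. Finally,
\[
  2m\norm{x^\star}\ge\norm{\nabla f(0)}=\norm{\nabla h_\mu(0)-G(0)}\ge\theta M\mu^{p-1}.\qedhere
\]
\end{proof}

Consequently, for $p\ge3$ and small $\mu$, the worst-case limiting error of \eqref{eq:gd} on strongly convex functions has order $\Lambda(d,N)\mu^{p-1}M/m$ for the best design of size at most $N$. It has order $\Sigma(d,t)\mu^{p-1}M/m$ for the worst design of strength $t$.

\section{Comparison with randomised oracles}\label{sec:compare}
The randomised oracles of \cite{akhavan,loginov} have dimension-free bias in expectation. Theorems~\ref{thm:size} and~\ref{thm:strength} immediately give the cost of obtaining the same bound with a fixed set of directions.

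\begin{corollary}\label{cor:thresholds}
Fix $p$ and the stencil, and let $d\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item There are $2$-designs with at most $N$ points and $\kappa=o(\sqrt d)$ if and only if $N/d\to\infty$.
\item There are $3$-designs with $\kappa=O(1)$ and $\log\abs\U=O(d^{1/(p-1)})$. Conversely, $\kappa=O(1)$ forces $\log\abs\U=\Omega(d^{1/(p-1)})$, whatever the strength.
\item The bound $\kappa=O(1)$ holds uniformly over all $t$-designs if and only if $t=\Omega(d^{1+1/(2p)})$.
\end{enumerate}
\end{corollary}

For central differences and $p=3$, the factor $d/6$ of \cite{farzin} becomes $\Theta(1+\sqrt d/\log(2N/d))$ for the best design. In particular, no $4$-design of polynomial size has a dimension-free bias bound in terms of $M_3$ alone.

\begin{remark}[Evaluation errors]
The smaller bias is not paid for by a greater sensitivity to noise. If each value of $f$ is perturbed by at most $\varepsilon$, Lemma~\ref{lem:basic}(i) shows that $\gest$ changes by at most $A_0\sqrt d\,\varepsilon/\mu$, for every $2$-design. Balancing this against the bias gives a total error of at most $C(\kappa(\U)\abs f_p)^{1/p}(\sqrt d\,\varepsilon)^{(p-1)/p}$.
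\end{remark}

\section{Conclusion and discussion}\label{sec:end}
We have replaced the factor $d$ in the bias and convergence bounds for spherical-design oracles by two sharp laws. They show that strength is a poor guide to the choice of a design. Strength $t\le d$ guarantees no improvement in order over the simplex, while suitable $3$-designs are optimal at every size $N\ge2d$. At polynomial cost the improvement over $\sqrt d$ is a power of $\log d$, and the lower bound shows that no more is available.

We have not optimised the constants, and those in Lemma~\ref{lem:double} are too large for the construction to be practical in small dimensions. It would be useful to have an explicit and more economical version of it. We also leave open the dependence of the constants on $p$, and the least bias of a design whose size and large strength are both prescribed.

\appendix
\section{Proof of Lemma~\ref{lem:jackson}}\label{app:jackson}
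We use a squared polynomial kernel, as in \cite{ns} and \cite{fangfawzi}. We represent it by a random rotation and iterate differences along rotations, as in Ditzian's modulus of smoothness \cite{ditzian}.

Let $n\in\{d+2,d+3\}$ be even. Regard $h$ as an element of $\Hc_n$ that does not depend on the new coordinates. It suffices to approximate $h$ on $\Sph^{n-1}$ and restrict the polynomial to $\R^d$.

\emph{The kernel.} Put $\alpha=(n-2)/2\ge1$. Let $q_0,q_1,\dots$ be the orthonormal polynomials, with positive leading coefficients, for the law of $\inner u{e_1}$ under $\sigma$. These are normalised Gegenbauer polynomials \cite[Sec.~4.7]{szego}. They satisfy
\[
  s\,q_k(s)=a_{k+1}q_{k+1}(s)+a_kq_{k-1}(s),\qquad a_k>0,\qquad
  4a_k^2=1-\frac{\alpha(\alpha-1)}{(k+\alpha)(k+\alpha-1)}
\]
for $k\ge1$. In particular $2a_k\ge4a_k^2\ge1-\alpha^2/k^2$. Let $m=\lfloor t/4\rfloor\ge2$ and
\[
  Q=\sum_{k=m}^{2m}b_kq_k,\qquad b_k=\sqrt{2/m}\,\sin\frac{\pi(k-m)}m\ge0 .
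\]
Then $\sum_kb_k^2=1$ and $\sum_{k>m}b_{k-1}b_k=\cos(\pi/m)$. Since $b_{2m}=0$, we have $\deg Q^2\le4m-2<t$. Let $\tau\in[-1,1]$ have density $Q^2$ with respect to the law of $\inner u{e_1}$. The recurrence gives
\begin{equation}\label{eq:tau}
  \E\tau=\sum_{k=m+1}^{2m}2a_kb_{k-1}b_k\ge\Bigl(1-\frac{\alpha^2}{m^2}\Bigr)\cos\frac\pi m\ge1-\frac{\alpha^2+5}{m^2}.
\end{equation}

\emph{The random rotation.} As $n$ is even, there is a skew-symmetric orthogonal matrix $J_0$. Let $O$ be a Haar orthogonal matrix independent of $\tau$, and set
\[
  S=\tau I+\sqrt{1-\tau^2}\,OJ_0O^\top .
\]
The matrix $S$ is orthogonal and $\norm{S-I}^2=2(1-\tau)$. By \eqref{eq:tau}, $\E\norm{S-I}\le Cd/t$. For a unit vector $u$, the vector $OJ_0O^\top u$ is uniform on the unit sphere of $u^\perp$. Hence $Su$ has density $v\mapsto Q(\inner uv)^2$ with respect to $\sigma$. The operator
\[
  (\mathcal AF)(u)=\E F(Su)=\int F(v)\,Q(\inner uv)^2\,\mathrm d\sigma(v)
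\]
therefore maps continuous functions on the sphere to polynomials of degree less than $t$. The function $P=h-(\mathrm{Id}-\mathcal A)^ph$ lies in the range of $\mathcal A$, so it is such a polynomial.

\emph{The error.} Write $\Delta_SF=F-F\circ S$ and $\norm F_{[j]}=\max_{0\le i\le j}\max_B\norm{\nabla^iF}$. For $y\in B$,
\[
  \nabla^i(\Delta_SF)(y)[v_1,\dots,v_i]=\nabla^iF(y)[v_1,\dots,v_i]-\nabla^iF(Sy)[Sv_1,\dots,Sv_i].
\]
Changing the base point and then the $i$ arguments one at a time shows that
\[
  \norm{\Delta_SF}_{[j-1]}\le j\,\norm{S-I}\,\norm F_{[j]},\qquad 1\le j\le p.
\]
If $S_1,\dots,S_p$ are independent copies of $S$, then $h-P=\E\,\Delta_{S_1}\cdots\Delta_{S_p}h$ on the sphere. By \eqref{eq:lower-der}, $\norm h_{[p]}\le1$. We conclude that
\[
  \abs{h-P}\le p!\,(\E\norm{S-I})^p\le C(d/t)^p
\]
on the sphere. \qed

\end{document}
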